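# Sharp conditions and optimal rates for uniform consistency of spectral embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Xue and Sun proved that the embedding used in normalized spectral clustering converges uniformly at rate $n^{-1/2}$. They assume a smooth positive definite kernel that is bounded below, and a density bounded above and below on a bounded smooth domain. We treat bounded measurable kernels on general spaces and allow the degree function $d$ to approach zero, provided that $1/d$ is integrable. No weaker moment condition on $1/d$ suffices. In this setting the embedding converges uniformly over the sample at rate $n^{-1/2+o(1)}$. It converges uniformly over the whole space if and only if the empirical degree function does, and the square root of that function determines the rate up to a factor $n^{o(1)}$. For positive semidefinite kernels with degrees bounded below, we prove a dimension-free finite sample bound whose dependence on the eigengap, the embedding dimension and the confidence level is minimax optimal.

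*MSC:* 62H30, 47A55. *Keywords:* spectral embedding, uniform consistency, Doeblin–Fortet inequality, Glivenko–Cantelli class, minimax rate.

## 1 Introduction

Normalized spectral clustering represents each observation through the leading eigenvectors of a degree-normalized similarity matrix and then clusters these representations. A guarantee that covers every point requires the representations to converge uniformly.

Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathcal X$, and let $P_n$ be their empirical measure. Let $k$ be a bounded, symmetric, nonnegative similarity function. Rescaling $k$ does not change the embedding, so we take $0\le k\le1$. Write $k_x=k(x,\cdot)$ and $Pf=\int f\,dP$. The degree functions are $d(x)=Pk_x$ and $d_n(x)=P_nk_x$, and the normalized operators are
$$
Tf(x)=\frac{P(k_xf/\sqrt d)}{\sqrt{d(x)}},\qquad \hat T_nf(x)=\frac{P_n(k_xf/\sqrt{d_n})}{\sqrt{d_n(x)}},
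$$
with $0/0=0$. The population embedding $\Psi=(f_1,\dots,f_K)^T$ consists of the top $K$ eigenfunctions of $T$, orthonormal in $L^2(P)$. The sample embedding $\Psi_n$ is defined in the same way from $\hat T_n$ and $L^2(P_n)$. For $S\subset\mathcal X$, put
$$
\mathcal E_n(S)=\min_{Q\in O(K)}\ \sup_{x\in S}|\Psi(x)-Q\Psi_n(x)|,\qquad \mathcal E_n=\mathcal E_n(\mathcal X).\tag{1.1}
$$

Zhao, Xue and Sun [1, Result 2] bound this error, with $Q$ unitary, by $C\sqrt{\tau/n}$ with probability $1-8e^{-\tau}$ once $n\ge C'\tau$. They take $\mathcal X$ to be a bounded smooth domain in $\mathbb R^p$, $P$ to have a density bounded above and below, and $k$ to be positive definite, bounded below and of class $C^{p+2}$. Their constants involve Sobolev embedding constants and a non-explicit measure of spectral separation. This leaves two questions.

- When exactly is the embedding uniformly consistent? The assumptions above exclude even Gaussian data with a Gaussian kernel.
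- When the rate is $n^{-1/2}$, what is the correct constant?

### 1.1 Main results

We give informal statements here and precise ones in Sections 3 to 5. The first result is deterministic.

**Result 1 (Uniform error from a residual).** *Let a self-adjoint operator satisfy $\|\tilde Tf\|_\infty\le\theta\|f\|_\infty+A\|f\|_{L^2}$, with $\theta$ small relative to its $K$-th eigenvalue. Then the uniform distance from its top $K$ eigenfunctions to $K$ trial functions is bounded explicitly by the residual of the trial functions and their departure from orthonormality.*

Unlike the general recipe in [1], this does not require two operators to be close in any norm, so no space of smooth functions is needed. The second result compares $\mathcal E_n$ with a quantity that involves no eigenvectors:
$$
\Delta_n=\sup_{x\in\mathcal X}\big|\sqrt{d_n(x)}-\sqrt{d(x)}\big|.
$$

**Result 2 (Characterization of uniform consistency).** *Let $k$ be measurable with diagonal bounded below. Assume that $\int d^{-1}dP<\infty$ and that there is a gap after the $K$-th eigenvalue. Then the maximal error over the sample is $O_P(n^{-1/2+a})$ for every $a>0$. Moreover, $\mathcal E_n\to0$ in probability if and only if $\{k_x\}$ is a Glivenko–Cantelli class. Down to $n^{-1/2}$, the rates of $\mathcal E_n$ and $\Delta_n$ agree up to a factor $n^{o(1)}$, and they agree exactly when $\inf d>0$.*

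The same method gives $\mathcal E_n=O_P(n^{-1/2})$ on all of $\mathbb R^p$ for finite Gaussian mixtures with a Gaussian kernel. Examples show that the moment condition cannot be weakened and that the factor $n^{o(1)}$ cannot be replaced by a power of $\log n$.

**Result 3 (Optimal finite sample bound).** *Let $k$ be positive semidefinite with a separable feature space, let $d\ge1/\kappa$, and let $\gamma=\lambda_K-\lambda_{K+1}>0$. If $n\ge C\kappa^2\lambda_K\gamma^{-2}(\tau+\log(\kappa/\lambda_K))$, then with probability at least $1-e^{-\tau}$,*
$$
\mathcal E_n\le \frac{C\kappa^{3/2}}{\gamma}\sqrt{\frac{\tau+\log K}{n}},
$$
*where $C$ is an absolute constant. For bounded $\kappa$, no estimator improves the order of either the bound or the required sample size.*

Result 3 contains Result 2 of [1], with $\kappa$ the ratio of their upper and lower bounds on $k$. All our alignment matrices are real and orthogonal, which answers a question in the discussion of [1].

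### 1.2 Related literature

Apart from [1], the closest works are those of von Luxburg, Belkin and Bousquet [2] and Dias [3]. The first treats continuous kernels bounded below on compact spaces. For simple eigenvalues, it bounds the uniform error by an empirical process indexed by kernel sections and certain products, which gives the rate $n^{-1/2}$ for the Gaussian kernel on a compact set. Dias studies a closely related normalization and allows discontinuous kernels with an integrated modulus of continuity. Under polynomial bounds on this modulus and on covering numbers, he obtains the rate $\sqrt{\log n/n}$. He still assumes a compact space and $\inf d>0$. These are sufficient conditions and upper bounds. Result 2 removes compactness, continuity and the lower bound on $d$, and supplies a converse.

Other results concern different errors. Rosasco, Belkin and De Vito [4] bound spectral projections in reproducing kernel Hilbert spaces. Schiebinger, Wainwright and Yu [5] study the geometry of most of the embedded sample. Divol [6] controls eigenvalues, and eigenvectors in mean square and energy norms, in terms of the smallest mass of a ball. Stankewitz and Wahl [7] give Frobenius norm bounds for eigenvectors of kernel matrices without degree normalization. The obstruction caused by isolated points on unbounded domains is studied by de Kergorlay [8].

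Several ideas in our proofs come from elsewhere. The two-norm inequality in Result 1 is of Doeblin–Fortet type [9], and Keller and Liverani [10] used such inequalities to prove spectral stability. We combine it with the residual argument of Davis and Kahan [11]. Passing from $L^2$ bounds to uniform bounds through the eigenvalue equation is a standard device; see [12] for a recent use. Our treatment of $1/d$ is modeled on drift conditions for Markov chains [13]. Section 5 uses covariance operators as in [4, 5], relative perturbations in the spirit of Jirak and Wahl [14], and the usual reduction of estimation to testing [15].

### 1.3 Main contributions

There are three contributions. First, we show that integrability of $1/d$ yields a Doeblin–Fortet inequality for $\hat T_n$ with constants independent of $n$, and we turn that inequality into a uniform eigenfunction bound. Second, we give a necessary and sufficient condition for uniform consistency, together with a two-sided description of the rate. Third, we determine the minimax order of the uniform error for positive semidefinite kernels with degrees bounded below.

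### 1.4 Structure of the paper

Section 2 collects notation and quoted results. Results 1, 2 and 3 are proved in Sections 3, 4 and 5. Section 6 discusses limitations. The appendix proves the corollary and gives the examples stated in Section 4.

## 2 Preliminaries and notations

Throughout, $\mathcal X$ is a standard Borel space and $k$ is Borel, so suprema over $x$ are universally measurable. Vector spaces are real. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

### 2.1 Operator theory

We write $|\cdot|$ for Euclidean and Hilbert norms and $\|\cdot\|$ for operator norms. If $V$ maps $\mathbb R^K$ linearly to functions, then $\|V\|_{2\to\infty}=\sup_{|z|=1}\|Vz\|_\infty$. For $Vz=\langle z,\Psi\rangle$ this equals $\sup_x|\Psi(x)|$.

If $B\preceq\beta I$ and $\Lambda\succeq\alpha I$ are bounded and self-adjoint with $\alpha>\beta$, then
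$$
\|Y\|\le\|BY-Y\Lambda\|/(\alpha-\beta).\tag{2.1}
$$
This follows from $Y=-\int_0^\infty e^{tB}(BY-Y\Lambda)e^{-t\Lambda}dt$.

### 2.2 The normalized operators

Suppose that $d>0$ and $J:=\int d^{-1}dP<\infty$. Then $T$ is self-adjoint on $L^2(P)$, with Hilbert–Schmidt norm at most $J$. For $g=f/\sqrt d$,
$$
\langle f,(I\mp T)f\rangle=\tfrac12\iint k(x,y)\big(g(x)\mp g(y)\big)^2\,dP(x)\,dP(y).\tag{2.2}
$$
Hence $\|T\|\le1$. Also $T\sqrt d=\sqrt d$. We list the positive eigenvalues as $1=\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, and put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$. Eigenfunctions are defined at every point by $f_j=Tf_j/\lambda_j$.

The same statements and conventions apply to $\hat T_n$ on $L^2(P_n)$. Its positive eigenvalues $\hat\lambda_j$ are those of the matrix
$$
L_n=\Big(\frac{k(X_i,X_j)}{n\sqrt{d_n(X_i)d_n(X_j)}}\Big)_{i,j\le n},
$$
and $\Psi_n$ is the usual out-of-sample extension of the leading eigenvectors of $L_n$. We set $\Psi_n=0$ if $\hat\lambda_K=0$.

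### 2.3 Probabilistic tools

Write $\|P_n-P\|_{\mathcal F}=\sup_{f\in\mathcal F}|(P_n-P)f|$. In (P1) and (P2), $\mathcal F=\{k_x:x\in S\}$ for a Borel set $S$.

**(P1)** If $w$ is a fixed measurable function with $|w|\le1$, then
$$
\mathbb E\|P_n-P\|_{w\mathcal F}\le4\,\mathbb E\|P_n-P\|_{\mathcal F}+2n^{-1/2}\sup_{f\in\mathcal F}Pf .
$$
To see this, symmetrize, remove $w$ by the contraction principle, center, and desymmetrize [16, Lemmas 2.3.1 and 2.3.6].

**(P2)** (Hoffmann-Jørgensen [16, Proposition A.1.5].) There are absolute constants $\eta,C>0$ such that $\mathbb P(\|P_n-P\|_{\mathcal F}>t)\le\eta$ implies $\mathbb E\|P_n-P\|_{\mathcal F}\le C(t+1/n)$.

**(P3)** (Koltchinskii and Giné [17, Theorem 3.1].) Let $h\in L^2(P\otimes P)$ be symmetric. The spectrum of $(n^{-1}h(X_i,X_j)1_{i\ne j})_{i,j}$ converges almost surely, in $\ell^2$ rearrangement distance, to that of the integral operator with kernel $h$.

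**(P4)** (Bernstein's inequality with intrinsic dimension [18], [19, Theorem 7.3.1].) Let $Z_i$ be i.i.d. centered Hilbert–Schmidt operators between separable Hilbert spaces, with $\|Z_i\|\le L$. Suppose that $\mathbb EZ_iZ_i^*$ and $\mathbb EZ_i^*Z_i$ have norm at most $v$ and trace at most $vm$, where $m\ge1$. For $\tau\ge1$ and $t=\tau+\log m$, with probability at least $1-e^{-\tau}$,
$$
\Big\|\frac1n\sum_iZ_i\Big\|\le C\Big(\sqrt{\frac{vt}{n}}+\frac{Lt}{n}\Big),
$$
where $C$ is absolute. The matrix statement extends to operators by finite-dimensional compression.

**(P5)** A VC-subgraph class $\mathcal F$ with a square-integrable envelope satisfies $\|P_n-P\|_{\mathcal F}=O_P(n^{-1/2})$ [16, Theorems 2.6.7 and 2.14.1]. A VC class of sets satisfies $\sup_B|\sqrt{P_nB}-\sqrt{PB}|=O_P(\sqrt{\log n/n})$, by the relative deviation inequalities [20, Theorem 5.1].

## 3 A uniform error bound from residuals

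Let $\mu$ be a probability measure on a set $S$, and let $\mathcal B$ be the space of bounded measurable functions on $S$. Let $\tilde T:\mathcal B\to\mathcal B$ be linear and agree $\mu$-almost everywhere with a bounded self-adjoint operator on $L^2(\mu)$. Adjoints in this section are taken in $L^2(\mu)$.

Fix $0\le\beta<\alpha$. Let $\tilde V:\mathbb R^K\to\mathcal B$ satisfy $\tilde V^*\tilde V=I$ and $\tilde T\tilde V=\tilde V\tilde\Lambda$, with $\tilde\Lambda\succeq\alpha I$ symmetric. Assume that $\tilde T\preceq\beta I$ on the orthogonal complement of the range of $\tilde V$.

**Theorem 3.1.** *Suppose that*
$$
\|\tilde Tf\|_\infty\le\frac\alpha2\|f\|_\infty+A\|f\|_{L^2(\mu)}\qquad(f\in\mathcal B).\tag{3.1}
$$
*Let $V:\mathbb R^K\to\mathcal B$ be linear, let $\Lambda\succeq\alpha I$ be symmetric, and put $R=\tilde TV-V\Lambda$. Then*
$$
\min_{Q\in O(K)}\|V-\tilde VQ\|_{2\to\infty}\le\frac2\alpha\|R\|_{2\to\infty}+\frac{2A}{\alpha}\Big(\frac{4\|R\|_{2\to L^2(\mu)}}{\alpha-\beta}+\|V^*V-I\|\Big).
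$$

No smallness condition is imposed on $R$. The proof has three steps. Put
$$
H=\tilde V^*V,\qquad Y=V-\tilde VH,\qquad y=\|R\|_{2\to L^2(\mu)}/(\alpha-\beta).
$$

### 3.1 Step one: the mean square error

Self-adjointness gives $\tilde V^*R=\tilde\Lambda H-H\Lambda$. Therefore
$$
\tilde TY-Y\Lambda=R-\tilde V\tilde V^*R\tag{3.2}
$$
at every point of $S$. The range of $Y$ lies in the orthogonal complement of the range of $\tilde V$, which is invariant under $\tilde T$. So (2.1) gives $\|Y\|_{2\to L^2(\mu)}\le y$.

### 3.2 Step two: the uniform error

Apply (3.1) to $\tilde V=\tilde T\tilde V\tilde\Lambda^{-1}$. This gives $\|\tilde V\|_{2\to\infty}\le\frac12\|\tilde V\|_{2\to\infty}+A/\alpha$, so $\|\tilde V\|_{2\to\infty}\le2A/\alpha$. Now (3.1) and (3.2) give
$$
\alpha\|Y\|_{2\to\infty}\le\|Y\Lambda\|_{2\to\infty}\le\frac\alpha2\|Y\|_{2\to\infty}+Ay+\|R\|_{2\to\infty}+2Ay .
$$
Hence $\|Y\|_{2\to\infty}\le\frac2\alpha(\|R\|_{2\to\infty}+3Ay)$.

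### 3.3 Step three: alignment

For a unit vector $z$ we have $|Hz|=\|Vz-Yz\|_{L^2(\mu)}$, which differs from $1$ by at most $y+\|V^*V-I\|$. An orthogonal polar factor $Q$ of $H$ therefore satisfies $\|H-Q\|\le y+\|V^*V-I\|$. Since $V-\tilde VQ=Y+\tilde V(H-Q)$, the theorem follows from step two. ∎

## 4 Application to normalized spectral clustering with general kernels

Let $\mathcal X_n=\{X_1,\dots,X_n\}$. Constants in this section may depend on $P$, $k$, $K$ and the exponent $a$.

**Theorem 4.1.** *Under the general assumptions below, the following statements hold for every $a>0$, and also for $a=0$ when $\inf d>0$.*

1. *$\mathcal E_n(\mathcal X_n)=O_P(n^a\sqrt{\log n/n})$.*
2. *$\mathcal E_n\to0$ in probability if and only if $\|d_n-d\|_\infty\to0$ in probability, that is, if and only if $\{k_x:x\in\mathcal X\}$ is $P$-Glivenko–Cantelli.*
3. *For every deterministic sequence $r_n\in[n^{-1/2},1]$,*
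$$
\mathcal E_n=O_P(r_n)\ \Longrightarrow\ \Delta_n=O_P(r_n)\ \Longrightarrow\ \mathcal E_n=O_P(n^ar_n).
$$

**General Assumptions.** The kernel $k:\mathcal X^2\to[0,1]$ is symmetric and Borel, and $c_0=\inf_xk(x,x)>0$. The degree $d$ is positive at every point, and
$$
J=\int\frac{dP}{d}<\infty.\tag{4.1}
$$
The gap $\gamma=\lambda_K-\lambda_{K+1}$ is positive.

Condition (4.1) is preserved under finite mixtures. It allows unbounded support. For instance, suppose that $k(x,y)\ge c$ whenever $|x-y|\le r$, and that $P$ has a density comparable to $e^{-|x|^q}$ on $\mathbb R^p$ with $q>1$. Then $d(x)\ge ce^{-(|x|-r/2)^q}$ for large $|x|$, and (4.1) follows.

**Corollary 4.2.** *Under the general assumptions, the following hold for every $a>0$.*

1. *If $k$ is positive semidefinite, then $\mathcal E_n=O_P(n^{-1/4+a})$.*
2. *If $\mathcal X\subset\mathbb R^p$ and $k(x,y)$ is a nonincreasing function of $|x-y|$, then $\mathcal E_n=O_P(n^{-1/2+a})$. If also $\inf d>0$, then $\mathcal E_n=O_P(n^{-1/2})$.*
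3. *If $k$ is a Gaussian kernel and $P$ is a finite Gaussian mixture on $\mathcal X=\mathbb R^p$, then (4.1) holds automatically and $\mathcal E_n=O_P(n^{-1/2})$.*

**Proposition 4.3 (Sharpness).**

1. *Let $\omega:(0,1]\to[0,\infty)$ satisfy $t\omega(t)\to0$ as $t\to0$. There is an example satisfying the general assumptions with (4.1) replaced by $\int\omega(d)\,dP<\infty$, for which $\limsup_n\mathbb P(\mathcal E_n(\mathcal X_n)>1/3)=1$. In it, $k$ is positive semidefinite, $T$ has rank two, $\Psi$ is bounded and $\Delta_n\to0$ in probability.*
2. *There is an example satisfying the general assumptions, with $k$ positive semidefinite, in which $\mathcal E_n\ge c(n\log n)^{-1/4}$ with probability tending to one.*
3. *For $P=N(0,1)$, $k(x,y)=1\{|x-y|\le1\}$ and a suitable $K$, the general assumptions hold and $\Delta_n=O_P(\sqrt{\log n/n})$, but*
$$
\liminf_n\mathbb P\big(\mathcal E_n\ge n^{-1/2}e^{c\sqrt{\log n}}\big)\ge e^{-1}.
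$$

The corollary and the proposition are proved in the appendix.

### 4.1 Overview of the proof

We apply Theorem 3.1 to $\hat T_n$, with the population eigenfunctions as trial functions. Part one controls these functions where the degree is small. Part two verifies the eigengap and inequality (3.1) for $\hat T_n$. Part three reduces the error to two empirical averages, and part four bounds them. Part five proves the converse statements.

### 4.2 Part one: decay of the eigenfunctions

Put $G=\Psi/\sqrt d$ and $Mu(x)=P(k_xu)/d(x)$. Then $M$ is a Markov operator and $MG=\Lambda G$. For a Borel set $B$ and $0<a\le1$, Jensen's inequality and $k\le1$ give
$$
M(1_Bd^{-a})\le\big(M(1_B/d)\big)^a\le\big(P(1_B/d)\big)^a\,d^{-a}.\tag{4.2}
$$

**Lemma 4.4.** *For every $a\in(0,1]$ there is $C_a$ such that $|G|\le C_ad^{-a}$ everywhere. In particular, $\Psi$ is bounded and $G$ has finite moments of all orders.*

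*Proof.* Let $g=f_j/\sqrt d$ and $\lambda=\lambda_j$, with $j\le K$. Cauchy–Schwarz gives $P|g|\le\sqrt J$, so $|g|=|Mg|/\lambda\le C/d$.

By (4.1), we can choose $\delta>0$ such that $B=\{d<\delta\}$ and $\varepsilon=P(1_B/d)$ satisfy $\varepsilon^a\le\lambda/2$. Then also $\varepsilon\le\lambda/2$. Let $Nu=M(1_Bu)$ and $b=C/\delta$, so that $\lambda|g|\le b+N|g|$. Iterate this $m$ times, using $1\le d^{-a}$ and (4.2) with exponents $a$ and $1$:
$$
|g|\le\frac b\lambda\sum_{l<m}\Big(\frac{\varepsilon^a}{\lambda}\Big)^ld^{-a}+\Big(\frac\varepsilon\lambda\Big)^m\frac Cd .
$$
Letting $m\to\infty$ gives $|g|\le2b\lambda^{-1}d^{-a}$. The choice $a=1/2$ bounds $\Psi$. For $q\ge1$, the choice $a=1/q$ gives $P|G|^q\le CJ$. ∎

### 4.3 Part two: checking the conditions of Theorem 3.1

**Lemma 4.5.** *For every $j$, $\hat\lambda_j\to\lambda_j$ in probability. For every $\theta>0$ there is a constant $A$ such that, with probability tending to one,*
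$$
\sup_{x\in\mathcal X}|\hat T_nf(x)|\le\theta\max_i|f(X_i)|+A\|f\|_{L^2(P_n)}\quad\text{for all }f.\tag{4.3}
$$

*Proof.* We first show that
$$
\mathbb E\,P_n|1/d_n-1/d|=\mathbb E\,|1/d_n(X_1)-1/d(X_1)|\to0.\tag{4.4}
$$
Let $s_n=\sum_{j=2}^nk(X_1,X_j)$ and $Z_n=n/(1+s_n)$. Convexity gives $u^z\le1-z+zu$ for $u\in(0,1]$ and $z\in[0,1]$. Hence
$$
\mathbb E[Z_n\mid X_1=x]=n\int_0^1\mathbb E[u^{s_n}\mid X_1=x]\,du\le n\int_0^1\big(1-d(x)+d(x)u\big)^{n-1}du\le\frac1{d(x)}.
$$
Also $Z_n\to1/d(X_1)$ almost surely. By Fatou's and Scheffé's lemmas, the convergence holds in $L^1$. Since $1/d_n(X_1)\le Z_n/c_0$, the variables $1/d_n(X_1)$ are uniformly integrable. They converge almost surely to $1/d(X_1)$, which proves (4.4).

For the eigenvalues, let $u_n=d_n^{-1/2}$ and $u=d^{-1/2}$. Since $(u_n-u)^2\le|1/d_n-1/d|$, we have $\|u_n-u\|_{L^2(P_n)}=o_P(1)$. The Frobenius distance between $L_n$ and $H_n=(n^{-1}k(X_i,X_j)u(X_i)u(X_j))_{i,j}$ is at most
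$$
\|u_n-u\|_{L^2(P_n)}\big(\|u_n\|_{L^2(P_n)}+\|u\|_{L^2(P_n)}\big)=o_P(1).
$$
The diagonal of $H_n$ has norm at most $\max_i1/(nd(X_i))$, which is $o_P(1)$ by (4.1). Weyl's inequality and (P3) now give $\hat\lambda_j\to\lambda_j$.

Finally, Cauchy–Schwarz gives $|\hat T_nf(x)|^2\le P_n(k_xf^2/d_n)\le P_n(f^2/d_n)$. For any $\delta>0$, this is at most
$$
\Big(P_n|1/d_n-1/d|+P_n\big(1_{\{d<\delta\}}/d\big)\Big)\max_if(X_i)^2+\delta^{-1}P_nf^2 .
$$
Choose $\delta$ with $P(1_{\{d<\delta\}}/d)<\theta^2$. By (4.4) and the law of large numbers, (4.3) holds with $A=\delta^{-1/2}$. ∎

### 4.4 Part three: reduction to empirical averages

Define
$$
D_n(x)=\frac{P_n(k_xG)}{\sqrt{d_n(x)}}-\frac{P(k_xG)}{\sqrt{d(x)}},\qquad B_n=\max_i\big|\sqrt{d_n(X_i)}-\sqrt{d(X_i)}\big|\,|G(X_i)|.
$$

**Proposition 4.6.** *For $S=\mathcal X$ and for $S=\mathcal X_n$, with probability tending to one,*
$$
\mathcal E_n(S)\le C\Big(\sup_{x\in S}|D_n(x)|+B_n\Big)+O_P(n^{-1/2}).
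$$

*Proof.* Take $\mu=P_n$, $\tilde T=\hat T_n$, $\alpha=\lambda_K-\gamma/3$ and $\beta=\lambda_{K+1}+\gamma/3$. Lemma 4.5, with $\theta=\alpha/2$, verifies the hypotheses of Theorem 3.1 on $S$ with probability tending to one.

Take $Vz=\langle z,\Psi\rangle$. Since $\Psi$ is bounded, $\|V^*V-I\|=O_P(n^{-1/2})$. The residual is
$$
\hat T_n\Psi-\Lambda\Psi=D_n+\hat T_n\big((\sqrt d-\sqrt{d_n})G\big).
$$
By (4.3), the last term is at most $(\theta+A)B_n$ everywhere. The $L^2(P_n)$ norm of the residual is at most its supremum over $S$, so Theorem 3.1 gives the claim. ∎

It suffices to prove Theorem 4.1 for $a\in(0,1/2)$, and for $a=0$ when $\inf d>0$. In both cases $|G|\le Cd^{-a}$. Put $G_n=G1_{\{d\ge1/n\}}$. Then
$$
|G_n|\le Cn^a,\qquad P|G-G_n|\le CJn^{a-1}.
$$
The event $\Omega_n=\{\min_id(X_i)\ge1/n\}$ has probability tending to one, because $nP(d<1/n)\le P(1_{\{d<1/n\}}/d)\to0$. On $\Omega_n$ we have $G=G_n$ at every sample point.

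**Lemma 4.7.** *Let $r\ge n^{-1/2}$. Suppose that $\Omega_n$ holds and that $x$ satisfies*
$$
\big|\sqrt{d_n(x)}-\sqrt{d(x)}\big|\le r,\qquad|(P_n-P)(k_xG_n)|\le n^ar\big(\sqrt{d(x)}+r\big).\tag{4.5}
$$
*Then $|D_n(x)|\le Cn^ar$, with $C$ independent of $r$ and $x$.*

*Proof.* We omit the argument $x$. Note that $|P(k_xG)|=d|\Lambda G|\le Cd^{1-a}$.

Suppose first that $\sqrt d\le2r$. Then $\sqrt{d_n}\le3r$. The first term of $D_n$ is at most $\sqrt{d_n}\max_i|G(X_i)|\le Cn^ar$. The second is at most $Cd^{1/2-a}\le Cr^{1-2a}\le Cn^ar$.

Suppose now that $\sqrt d>2r$. Then $\sqrt{d_n}\ge\sqrt d/2$ and $1/n\le r^2\le r\sqrt d\le d$. It follows that
$$
|(P_n-P)(k_xG)|\le Cn^ar\sqrt d,\qquad|P(k_xG)|\le Cn^ad,\qquad|d_n^{-1/2}-d^{-1/2}|\le2r/d .
$$
Insert these bounds into $D_n=d_n^{-1/2}(P_n-P)(k_xG)+(d_n^{-1/2}-d^{-1/2})P(k_xG)$. ∎

### 4.5 Part four: the upper bounds

*Proof of item 1.* Let $w$ be deterministic with $|w|\le1$. Given $X_i$, the variables $k(X_i,X_j)w(X_j)$ with $j\ne i$ are independent, bounded by $1$, and have variance at most $d(X_i)$. By Bernstein's inequality and a union bound, with probability at least $1-2/n$,
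$$
|(P_n-P)(k_{X_i}w)|\le C\Big(\sqrt{\frac{d(X_i)\log n}{n}}+\frac{\log n}{n}\Big)\quad\text{for all }i.
$$
Apply this to $w=1$ and to the coordinates of $G_n/(Cn^a)$. For nonnegative $u,v$, the inequality $|u-v|\le\rho(\sqrt v+\rho)$ implies $|\sqrt u-\sqrt v|\le2\rho$. Thus, with probability tending to one, (4.5) holds at every sample point with $r=C\sqrt{\log n/n}$. On $\Omega_n$ this also gives $B_n\le Cn^ar$. Lemma 4.7 and Proposition 4.6 complete the proof. ∎

*Proof of sufficiency in item 2.* The preceding proof shows that $B_n=o_P(1)$. Assume that $\|d_n-d\|_\infty\to0$ in probability, hence also in mean. Truncate the integrable function $G$ at a fixed level, apply (P1), and let the level tend to infinity. This gives $\sup_x|(P_n-P)(k_xG)|=o_P(1)$. Therefore $\sup_{\{d\ge\delta\}}|D_n|=o_P(1)$ for every $\delta>0$.

On $\{d<\delta\}$, Hölder's inequality and Lemma 4.4 give, uniformly,
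$$
|D_n|\le(d_nP_n|G|^4)^{1/4}+(dP|G|^4)^{1/4}\le C\delta^{1/4}+o_P(1).
$$
Since $\delta$ is arbitrary, Proposition 4.6 gives $\mathcal E_n=o_P(1)$. ∎

*Proof of the second implication in item 3.* Assume that $\Delta_n=O_P(r_n)$. For $r_n\le s\le2$, let $\mathcal F_s=\{k_x:d(x)\le s^2\}$. Then
$$
\|P_n-P\|_{\mathcal F_s}\le\Delta_n(2s+\Delta_n).
$$
With probability at least $1-\eta$, the right side is at most $Cr_ns$. By (P2), $\mathbb E\|P_n-P\|_{\mathcal F_s}\le Cr_ns$. By (P1),
$$
\mathbb E\sup_{d(x)\le s^2}|(P_n-P)(k_xG_n)|\le Cn^ar_ns .
$$

Partition $\mathcal X$ into $\{\sqrt d\le r_n\}$ and the shells $\{2^{j-1}r_n<\sqrt d\le2^jr_n\}$, $j\ge1$. Let $\ell_n$ be the number of nonempty pieces. Then $\ell_n=O(\log n)$, and $\ell_n=O(1)$ if $\inf d>0$. On the piece with upper endpoint $s=2^jr_n$ we have $\sqrt d+r_n\ge s/2$. Summing over the pieces gives
$$
\mathbb E\sup_x\frac{|(P_n-P)(k_xG_n)|}{\sqrt{d(x)}+r_n}\le Cn^ar_n\ell_n .
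$$
So (4.5) holds for all $x$ with $r=Lr_n\ell_n$, with probability as close to one as we wish when $L$ is large. Also $B_n\le Cn^a\Delta_n$ on $\Omega_n$. Lemma 4.7 and Proposition 4.6 give $\mathcal E_n=O_P(n^ar_n\ell_n)$. When $a>0$, running the argument with $a/2$ absorbs the logarithm. ∎

### 4.6 Part five: the converse

Since $\lambda_{K+1}<1$ and $T\sqrt d=\sqrt d$, there is $b\in\mathbb R^K$ with $\sqrt d=\langle b,\Psi\rangle$ almost everywhere. Only eigenfunctions with eigenvalue $1$ occur in this expansion, so applying $T$ shows that it holds everywhere. Likewise, by Lemma 4.5, with probability tending to one we have $\sqrt{d_n}=\langle b_n,\Psi_n\rangle$ everywhere, where $|b_n|^2=P_nd_n\le1$.

Let $Q$ attain the minimum defining $\mathcal E_n$, and put $z=Qb_n-b$. Then
$$
\big\|\sqrt{d_n}-\sqrt d-\langle z,\Psi\rangle\big\|_\infty\le\mathcal E_n .
$$
Orthonormality gives $|z|\le\mathcal E_n+\|\sqrt{d_n}-\sqrt d\|_{L^2(P)}$. Moreover,
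$$
\mathbb E\|\sqrt{d_n}-\sqrt d\|^2_{L^2(P)}\le\int\frac{\operatorname{Var}d_n(x)}{d(x)}\,dP(x)\le\frac1n .
$$
Since $\Psi$ is bounded, we conclude that, with probability tending to one,
$$
\Delta_n\le C\mathcal E_n+O_P(n^{-1/2}).\tag{4.6}
$$
This proves the first implication in item 3. Together with $\|d_n-d\|_\infty\le2\Delta_n$, it proves necessity in item 2. The proof of Theorem 4.1 is complete. ∎

## 5 Optimal finite sample bounds for positive semidefinite kernels

In this section $\lambda=\lambda_K$, $\gamma=\lambda_K-\lambda_{K+1}>0$, and all constants are absolute.

**Theorem 5.1.** *Let $k:\mathcal X^2\to[0,1]$ be positive semidefinite with separable reproducing kernel Hilbert space $\mathcal H$, and let $d\ge1/\kappa$. If $\tau\ge1$ and*
$$
n\ge C\kappa^2\frac{\lambda}{\gamma^2}\Big(\tau+\log\frac\kappa\lambda\Big),\tag{5.1}
$$
*then with probability at least $1-e^{-\tau}$,*
$$
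\mathcal E_n\le\frac{C\kappa^{3/2}}{\gamma}\sqrt{\frac{\tau+\log K}{n}} .
$$

Separability holds for every continuous kernel on a separable metric space, and so under the assumptions of [1]. We always have $\gamma\le\lambda$ and $K\lambda\le\operatorname{tr}T\le\kappa$. For bounded $\kappa$ and $K\ge2$, the next theorem therefore covers the whole parameter range up to constants.

**Theorem 5.2.** *Let $K\ge2$, $0<\lambda\le1/(4K)$, $0<\gamma\le\lambda/2$ and $\tau\ge2$. Let $\mathcal X$ be the closed unit ball of $\mathbb R^p$ with $p=\lfloor1/(2\lambda)\rfloor$, and let $k(x,y)=(2+\langle x,y\rangle)/3$. Let $\mathcal P$ consist of the centered laws on $\mathcal X$ with $\lambda_K=\lambda$ and $\lambda_{K+1}=\lambda-\gamma$. For all of them, $d\equiv2/3$.*

*For every $n$ and every estimator of $\Psi$, there is $P\in\mathcal P$ under which the error of the estimator, measured as in (1.1), is at least*
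$$
c\min\Big\{\frac1{\sqrt\lambda},\ \frac1\gamma\sqrt{\frac{\tau+\log K}{n}}\Big\}
$$
*with probability greater than $e^{-\tau}$. If $n\le c\lambda\gamma^{-2}(\tau+\log(1/\lambda))$, the same holds with the lower bound $c/\sqrt\lambda$.*

The zero estimator has error at most $\sqrt{\kappa/\lambda}$. Thus, when $n$ is below the threshold in (5.1) by a constant factor, no estimator does better in order than ignoring the data.

### 5.1 Part one: a relative perturbation bound

We work on the event $d_n\ge d/2$, which is verified in part two. Put $\psi(x)=k_x/\sqrt{d(x)}\in\mathcal H$ and $w=d/d_n$, so that $|\psi|^2\le\kappa$. Define
$$
\Sigma=P(\psi\otimes\psi),\qquad\hat\Sigma=P_n(w\,\psi\otimes\psi),\qquad E=\hat\Sigma-\Sigma .
$$
If $\iota:\mathcal H\to L^2(P)$ is given by $\iota u=\langle u,\psi\rangle$, then $\Sigma=\iota^*\iota$ and $T=\iota\iota^*$. So $\Sigma$ and $T$ have the same nonzero eigenvalues, and
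$$
\Psi=V^*\psi,\qquad V=U\Lambda^{-1/2},
$$
where the columns of $U:\mathbb R^K\to\mathcal H$ are orthonormal leading eigenvectors of $\Sigma$. In the same way, $\Psi_n=\sqrt w\,\hat V^*\psi$, where $\hat V=\hat U\hat\Lambda^{-1/2}$ is built from $\hat\Sigma$.

Let $\Gamma=\max(\Sigma,\lambda)^{1/2}$, defined by functional calculus, so that $V=\Gamma^{-1}U$. Put
$$
\varepsilon=\|\Gamma^{-1}E\Gamma^{-1}\|,\qquad\varepsilon_1=\|\Gamma^{-1}E\Gamma^{-1}U\|=\|\Gamma^{-1}EV\|.
$$

**Lemma 5.3.** *If $\varepsilon\le\gamma/(4\lambda)$, then $\|\hat V\|\le2/\sqrt\lambda$ and $\min_{Q\in O(K)}\|V-\hat VQ\|\le11\sqrt\lambda\,\varepsilon_1/\gamma$.*

*Proof.* We have $\Sigma-\varepsilon\Gamma^2\preceq\hat\Sigma\preceq\Sigma+\varepsilon\Gamma^2$. Apply the min–max principle on the range of $U$ and on its orthogonal complement. This gives
$$
\hat\lambda_K\ge\lambda-\gamma/4\ge3\lambda/4,\qquad\hat\lambda_{K+1}\le\lambda-3\gamma/4,
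$$
and the first inequality bounds $\|\hat V\|$.

Next, $\Gamma^2\preceq\Sigma+\lambda I\preceq\hat\Sigma+\lambda I+\Gamma^2/4$, so $\Gamma^2\preceq\frac43(\hat\Sigma+\lambda I)$. For $\Pi=I-\hat U\hat U^*$ it follows that $\|\Pi\Gamma\|^2\le8\lambda/3$. The operator $Y=\Pi V$ solves $\hat\Sigma Y-Y\Lambda=\Pi EV$. By (2.1),
$$
\|Y\|\le\frac{4}{3\gamma}\|\Pi\Gamma\|\,\varepsilon_1\le\frac{3\sqrt\lambda\,\varepsilon_1}{\gamma}.
$$

Write $V=\hat VH+Y$ with $H=\hat\Lambda^{1/2}\hat U^*V$. Then
$$
H^TH=V^*\hat\Sigma V-Y^*\hat\Sigma Y=I+V^*EV-Y^*\hat\Sigma Y .
$$
Here $\|V^*EV\|\le\varepsilon_1$. Also $\|Y^*\hat\Sigma Y\|\le\lambda\|Y\|^2\le\sqrt\lambda\|Y\|$, because $\|Y\|\le\|V\|=\lambda^{-1/2}$. An orthogonal polar factor $Q$ of $H$ satisfies $\|H-Q\|\le\|H^TH-I\|$. Therefore
$$
\|V-\hat VQ\|\le\|Y\|+\frac2{\sqrt\lambda}\big(\varepsilon_1+\sqrt\lambda\|Y\|\big)\le\frac{11\sqrt\lambda\,\varepsilon_1}{\gamma},
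$$
where we used $\gamma\le\lambda$. ∎

### 5.2 Part two: concentration

*Proof of Theorem 5.1.* We apply (P4) three times, each time with $\tau+2$ in place of $\tau$. The total failure probability is below $e^{-\tau}$. Since $\gamma\le\lambda\le1$, condition (5.1) implies $n\ge C\kappa^2\lambda^{-1}(\tau+\log(\kappa/\lambda))$.

First regard $k_{X_i}-d$ as an operator from $\mathbb R$ to $\mathcal H$, with $L=2$ and $v=m=1$. We obtain $\|d_n-d\|_\infty\le|d_n-d|_{\mathcal H}\le C\sqrt{\tau/n}$. Consequently $d_n\ge d/2$ and
$$
\|w-1\|_\infty\le C\kappa\sqrt{\tau/n}.\tag{5.2}
$$

Next let $\xi=\Gamma^{-1}\psi$ and $b=\kappa/\lambda$, so that $|\xi|^2\le b$ and $P(\xi\otimes\xi)\preceq I$. Let $\Pi_0$ be either $I$ or $UU^*$, and let $m=P|\Pi_0\xi|^2$. In the first case $K\le m\le b$, and in the second $m=K$. The operator $Z=(\xi\otimes\xi)\Pi_0$ has norm at most $b$. Its second moments
$$
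P(ZZ^*)=P\big(|\Pi_0\xi|^2\,\xi\otimes\xi\big),\qquad P(Z^*Z)=P\big(|\xi|^2\,\Pi_0\xi\otimes\Pi_0\xi\big)
$$
have norm at most $b$ and trace at most $bm$, and centering only decreases them. By (P4) and (5.1),
$$
\|(P_n-P)(\xi\otimes\xi)\,\Pi_0\|\le C\sqrt{b(\tau+\log m)/n}\le1 .
$$

Now
$$
\Gamma^{-1}E\Gamma^{-1}=(P_n-P)(\xi\otimes\xi)+P_n\big((w-1)\,\xi\otimes\xi\big).
$$
The last term has norm at most $\|w-1\|_\infty\|P_n(\xi\otimes\xi)\|\le2\|w-1\|_\infty$. Hence
$$
\varepsilon\le C\kappa\sqrt{\frac{\tau+\log(\kappa/\lambda)}{\lambda n}}\le\frac\gamma{4\lambda},\qquad\varepsilon_1\le C\kappa\sqrt{\frac{\tau+\log K}{\lambda n}} .
$$
For the matrix $Q$ of Lemma 5.3 and every $x$,
$$
|\Psi(x)-Q^T\Psi_n(x)|\le\sqrt\kappa\,\big(\|V-\hat VQ\|+\|w-1\|_\infty\|\hat V\|\big).
$$
Lemma 5.3, (5.2) and $\lambda^{-1/2}\le1/\gamma$ give the stated bound. ∎

### 5.3 Part three: the lower bound

*Proof of Theorem 5.2.* We begin with a reduction to testing. Let $P^{(0)},\dots,P^{(m)}\in\mathcal P$ have embeddings $\Psi^{(0)},\dots,\Psi^{(m)}$. Suppose that the functions $|\Psi^{(j)}|$ are pairwise at least $2s$ apart in supremum norm, and that
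$$
n\chi^2(P^{(j)},P^{(0)})\le(\tau+\log m)/2\qquad(1\le j\le m).\tag{5.3}
$$
Let $\mathbb P_j$ be the law of the sample under $P^{(j)}$. Let $A_j$ be the event that the error of the estimator relative to $\Psi^{(j)}$ is less than $s$. Orthogonal matrices preserve norms, so these events are disjoint.

If $\mathbb P_j(A_j)\ge1-e^{-\tau}$ for all $j$, then $\mathbb P_0(A_j)\le e^{-\tau}/m$ for some $j\ge1$. For this $j$, Cauchy–Schwarz gives
$$
(1-e^{-2})^2\le\mathbb P_j(A_j)^2\le\big(1+\chi^2(P^{(j)},P^{(0)})\big)^n\,e^{-\tau}/m\le e^{-1},
$$
which is false. So under some $P^{(j)}$ the error is at least $s$ with probability greater than $e^{-\tau}$.

For a centered law, $T$ has kernel $1+\langle x,y\rangle/2$. The constant function has eigenvalue $1$. Each covariance eigenpair $(\sigma^2,u)$ with $\sigma>0$ gives the eigenfunction $\langle x,u\rangle/\sigma$, with eigenvalue $\sigma^2/2$. We use two families.

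*First family.* Choose $m=K-1$ mutually orthogonal planes, which is possible since $p\ge2K$. Put mass $\mu=4\lambda-2\gamma\in[3\lambda,4\lambda]$ on the unit circle of each plane, and the remaining mass at the origin. On circle $l$ use the angular density
$$
\frac{1+\rho\cos2(\theta-\theta_l)}{2\pi},\qquad\rho=\frac{4\gamma}\mu\le\frac23 .
$$
The variance is $\mu(\frac12+\frac\rho4)=2\lambda$ in direction $\theta_l$, and $2(\lambda-\gamma)$ in the perpendicular direction of that plane. So the law lies in $\mathcal P$.

For $P^{(0)}$ take all $\theta_l=0$. For $P^{(j)}$ change $\theta_j$ alone, to $\vartheta\in(0,\pi/4]$. Then
$$
\chi^2(P^{(j)},P^{(0)})\le3\mu(2\rho\vartheta)^2\le64\gamma^2\vartheta^2/\lambda .
$$
At the point of angle $\pi/4$ on circle $j$, we have $|\Psi^{(j)}|^2=1+(1+\sin2\vartheta)/(4\lambda)$ and $|\Psi^{(l)}|^2=1+1/(4\lambda)$ for $l\ne j$. Both norms are at most $\lambda^{-1/2}$, so they differ by at least $\vartheta/(8\sqrt\lambda)$. The choice
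$$
\vartheta=\min\Big\{\frac\pi4,\ \sqrt{\frac{\lambda(\tau+\log m)}{128\,n\gamma^2}}\Big\}
$$
satisfies (5.3) and proves the first claim.

*Second family.* Let $m=p-K+1$, so that $m\ge1/(8\lambda)$. For $0\le j\le m$, let $I_j=\{1,\dots,K-2\}\cup\{K-1+j\}$. Let $P^{(j)}$ put mass $\lambda$ at each of the points $\pm e_l$ with $l\in I_j$, mass $\lambda-\gamma$ at each of the other points $\pm e_l$, and the rest at the origin. These laws lie in $\mathcal P$, and
$$
\chi^2(P^{(j)},P^{(0)})=\frac{2\gamma^2}\lambda+\frac{2\gamma^2}{\lambda-\gamma}\le\frac{6\gamma^2}\lambda\qquad(j\ge1).
$$
At $e_{K-1+j}$, the norm of $\Psi^{(j)}$ exceeds that of every other $\Psi^{(l)}$ by $\sqrt{1+1/(2\lambda)}-1\ge1/(3\sqrt\lambda)$. Since $\tau+\log(1/\lambda)\le3(\tau+\log m)$, condition (5.3) holds whenever $n\le\lambda(\tau+\log(1/\lambda))/(36\gamma^2)$. This proves the second claim. ∎

## 6 Discussion

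Theorem 4.1 separates two obstacles to uniform consistency. One is the appearance of nearly isolated observations, which (4.1) rules out. The other is the failure of the degree function to converge away from the sample. Smoothness, compactness and positive definiteness are needed for consistency only insofar as they remove these obstacles.

Some limitations remain. Theorem 4.1 is asymptotic, and its proof uses the diagonal of the similarity matrix. Condition (4.1) is optimal among moment conditions on the degree, but we do not claim that it is necessary for each individual pair $(P,k)$. The exact subpolynomial factor in item 3 is not determined, and we do not claim that the powers of $\kappa$ in Theorem 5.1 are optimal. Finally, Theorem 3.1 assumes self-adjointness with respect to some measure. This holds in both applications considered in [1], but the abstract perturbation theorem there does not require it of the perturbed operator.

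## References

1. R. Zhao, S. Xue and Y. Sun. On uniform consistency of spectral embeddings. arXiv:2304.12551, 2023.
2. U. von Luxburg, M. Belkin and O. Bousquet. Consistency of spectral clustering. *Ann. Statist.* 36 (2008), 555–586.
3. M. Dias. Spectral convergence of empirical integral operators with discontinuous kernels. arXiv:2604.09355, 2026.
4. L. Rosasco, M. Belkin and E. De Vito. On learning with integral operators. *J. Mach. Learn. Res.* 11 (2010), 905–934.
5. G. Schiebinger, M. J. Wainwright and B. Yu. The geometry of kernelized spectral clustering. *Ann. Statist.* 43 (2015).
6. V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.
7. B. Stankewitz and M. Wahl. Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373, 2026.
8. H.-L. de Kergorlay. Which sampling densities are suitable for spectral clustering on unbounded domains? arXiv:2104.02147, 2021.
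9. W. Doeblin and R. Fortet. Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France* 65 (1937).
10. G. Keller and C. Liverani. Stability of the spectrum for transfer operators. *Ann. Scuola Norm. Sup. Pisa* 28 (1999).
11. C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7 (1970).
12. H. Holzmann and K. Wilk. Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931, 2026.
13. S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability.* Springer, 1993.
14. M. Jirak and M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. *Proc. Amer. Math. Soc.* 148 (2020).
15. A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
16. A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
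17. V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6 (2000).
18. S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127 (2017).
19. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8 (2015).
20. S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9 (2005).

## Appendix A: Proofs

### A.1 Proof of Corollary 4.2

*Item 1.* In the reproducing kernel Hilbert space $\mathcal H$ of $k$, the function $d$ represents the bounded functional $f\mapsto Pf$. Expanding the square gives
$$
\mathbb E|d_n-d|_{\mathcal H}^2=\frac{\mathbb Ek(X_1,X_1)-Pd}{n}\le\frac1n .
$$
Thus $\Delta_n^2\le\|d_n-d\|_\infty\le|d_n-d|_{\mathcal H}=O_P(n^{-1/2})$, and Theorem 4.1 applies. This bound on $\Delta_n$ uses neither (4.1) nor separability.

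*Item 2.* The sets $B_{x,t}=\{k_x>t\}$ are open or closed balls, possibly empty or of infinite radius, so they form a VC class. We have $d(x)=\int_0^1PB_{x,t}\,dt$, and similarly for $d_n$. The reverse triangle inequality in $L^2(dt)$ and (P5) give
$$
\Delta_n\le\sup_{x,t}\big|\sqrt{P_nB_{x,t}}-\sqrt{PB_{x,t}}\big|=O_P(\sqrt{\log n/n}).
$$
If $\inf d>0$, then $\Delta_n\le C\sup_{x,t}|P_nB_{x,t}-PB_{x,t}|=O_P(n^{-1/2})$. Apply Theorem 4.1.

*Item 3.* Rescale so that $k(x,y)=e^{-|x-y|^2/2}$. Fix a mixture component, and use Euclidean coordinates in which it is $N(0,\operatorname{diag}(\sigma_l^2))$. Its contribution to the degree gives
$$
d(x)\ge c\exp\Big(-\sum_l\frac{x_l^2}{2(1+\sigma_l^2)}\Big).
$$
So $1/d$ is integrable under each component, which proves (4.1).

For $0<b<1$, maximizing a quadratic in $x$ gives
$$
F(y):=\sup_x\frac{k(x,y)}{d(x)^b}\le C\exp\Big(\sum_l\frac{b\,y_l^2}{2(1+\sigma_l^2-b)}\Big).
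$$
Thus $F^q$ is integrable under the component if $qb\sigma_l^2<1+\sigma_l^2-b$ for all $l$. These strict inequalities hold at $q=2$, $b=1/2$. We may therefore fix $q>2$ and $b=1/2+a$, with $0<a<1/2$, such that $F\in L^q(P)$.

Let $w$ range over $1$, $|G|^2$ and the coordinates of $G$. By Lemma 4.4 and Hölder's inequality, $Fw\in L^2(P)$. The functions $d(x)^{-b}k_x$ are exponentials of quadratic polynomials. They form a VC-subgraph class, and so do their products with a fixed $w$ [16, Lemmas 2.6.15 and 2.6.18]. By (P5),
$$
W_n:=\max_w\sup_x\frac{|(P_n-P)(k_xw)|}{d(x)^{1/2+a}}=O_P(n^{-1/2}).
$$

Since $|G|\le Cd^{-a}$, we have $|\sqrt{d_n}-\sqrt d|\,|G|\le CW_n$ everywhere. In particular $B_n\le CW_n$. At points where $d_n\ge d/2$,
$$
|D_n|\le\sqrt{2/d}\;|(P_n-P)(k_xG)|+\sqrt2\,|\sqrt{d_n}-\sqrt d|\,|G|\le CW_n .
$$

At all other points, $d/2\le W_nd^{1/2+a}$, so $d^{1/2-a}\le2W_n$. There (4.2) gives $P(k_x|G|^2)\le Cd^{1-2a}\le CW_n^2$. Hence
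$$
P_n(k_x|G|^2)\le CW_n^2+W_nd^{1/2+a}\le CW_n^2 .
$$
By Cauchy–Schwarz, $|D_n|\le\big(P_n(k_x|G|^2)\big)^{1/2}+\big(P(k_x|G|^2)\big)^{1/2}\le CW_n$. Proposition 4.6 finishes the proof. ∎

### A.2 Proof of Proposition 4.3

*Item 1.* Choose a strictly decreasing sequence $0<t_m\le16^{-m}$, $m\ge1$, such that $t\omega(t)\le8^{-m}$ for $t\le t_m$. A point is $x=(s,t,u)$, with independent coordinates under $P$:

- $s$ is a uniform random sign;
- $t=t_m$ with probability $4^mt_m$, and $t=1$ with the remaining probability, which is at least $2/3$;
- $u$ is uniform on $[0,1]$.

Set $k(x,x)=1$, and $k(x,x')=tt'(2+ss')/3$ for $x\ne x'$. This is a positive semidefinite kernel of rank two plus a nonnegative diagonal. So it is positive semidefinite, and $\Delta_n\to0$ in probability by Section A.1.

With $\bar t=\mathbb Et$ we have $d=2t\bar t/3\in[4t/9,t]$. Hence
$$
\int\omega(d)\,dP\le\omega(2\bar t/3)+\tfrac94\sum_m2^{-m}<\infty .
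$$
The kernel of $T$ is $\sqrt{tt'}(1+ss'/2)/\bar t$ almost everywhere. Its nonzero eigenvalues are $1$ and $1/2$. For $K=2$ we have $\Psi=\sqrt{t/\bar t}\,(1,s)^T$.

Take $n=\lceil2^{-m}/t_m\rceil$ and let $m\to\infty$. Then $nt_m\to0$ and $n4^mt_m\to\infty$. With probability tending to one, at least two observations have $t=t_m$. For each of them, $1\le nd_n(X_i)\le1+nt_m$. The corresponding $2\times2$ principal submatrix of $L_n$ tends to the identity, so $\hat\lambda_2\to1$ in probability by interlacing.

Consider the seminorm $q(f)=\langle f,(I-\hat T_n)f\rangle_{L^2(P_n)}^{1/2}$. Since $\hat T_n\succeq0$, we have $q(f)\le\|f\|_{L^2(P_n)}$. For every orthogonal $Q$, the second coordinate $v$ of $Q\Psi_n$ satisfies $q(v)^2\le1-\hat\lambda_2=o_P(1)$.

Now apply (2.2) to $f_2$ with $P_n$ in place of $P$, and keep only the pairs with $t=t'=1$ and $s\ne s'$. Their limiting proportion is at least $2/9$. Each has kernel value $1/3$ and squared difference at least $4$. So $q(f_2)^2\ge4/27-o_P(1)$. It follows that $\mathcal E_n(\mathcal X_n)\ge\sqrt{4/27}-o_P(1)$, and $\sqrt{4/27}>1/3$.

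*Item 2.* Let $\mathcal X$ be the set of unit vectors in $\ell^2(\{0,1,\dots\})$ with nonnegative coordinates, and let $k(x,y)=\langle x,y\rangle$. Let $P$ put mass $p_j\propto1/(j\log^2(j+1))$ on $(e_0+e_j)/\sqrt2$, for $j\ge1$. Then $d>0$ everywhere, and $k\ge1/2$ on pairs of atoms. So (4.1) holds, and $\lambda_2<1$ by (2.2). Take $K=1$.

Let $I$ be the set of observed indices larger than $n$. The number of observations with such an index is binomial, with mean of order $n/\log n$. The expected number of coinciding pairs among them is at most $n^2\sum_{j>n}p_j^2=O(n/\log^3n)$. Hence $|I|\ge cn/\log n$ with probability tending to one.

At $x=|I|^{-1/2}\sum_{j\in I}e_j$ we have
$$
d_n(x)\ge\frac1n\sqrt{|I|/2},\qquad d(x)\le p_n\sqrt{|I|/2}.
$$
Since $np_n\to0$, this gives $\Delta_n\ge c(n\log n)^{-1/4}$ with probability tending to one. Apply (4.6).

*Item 3.* Condition (4.1) follows from $d(x)\ge ce^{-(|x|-1/2)^2/2}$ for $|x|\ge1$. The bound on $\Delta_n$ was proved in Section A.1.

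The operator $Mu(x)=\mathbb E[u(X_1)\mid x-1\le X_1\le x+1]$ is compact and self-adjoint on $L^2(d\cdot P)$. It preserves the closed cone of odd nondecreasing functions. Take $u=\operatorname{sign}$, for which $Mu\ne0$. By the spectral theorem, $M^{2m}u/\|M^{2m}u\|$ converges to a nonzero $v$ in this cone with $M^2v=\nu^2v$ for some $\nu>0$.

Then $g=Mv+\nu v$ is a nonzero element of the cone, and $Mg=\nu g$. Since $g$ is not constant, (2.2) gives $\nu<1$. For the version $g=Mg/\nu$, which is defined everywhere, monotonicity gives $\nu g(x)=Mg(x)\ge g(x-1)$. Thus $g(x)\ge c\nu^{-x}$ for large $x$.

Let $K$ be the last index with $\lambda_K=\nu$. Then $\sqrt d\,g$ lies in the span of $f_1,\dots,f_K$, so $|\Psi(x)|\ge c\nu^{-x}\sqrt{d(x)}$ for large $x$. Choose $x_n>0$ with $d(x_n)=1/n$, so that $x_n\sim\sqrt{2\log n}$. With probability $(1-1/n)^n\to e^{-1}$, no observation lies within distance $1$ of $x_n$. On that event $\Psi_n(x_n)=0$, and for large $n$,
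$$
\mathcal E_n\ge|\Psi(x_n)|\ge n^{-1/2}e^{c\sqrt{\log n}}.\qquad∎
$$
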